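\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\htp}{^{\sf H}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Bm}{{\bf B}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Qm}{{\bf Q}}
\newcommand{\Rm}{{\bf R}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Wm}{{\bf W}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Dc}{{\cal D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{When the Asymptotic Sum-Rate of a\\ Double-Scattering MAC Determines Its Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
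The mutual information of a multiple-antenna multiple access channel (MAC) with double-scattering fading has a known deterministic equivalent. We ask whether this one function of the signal-to-noise ratio reveals the number of users and the scatterer and transmit correlation spectra of each. In general it does not. A non-white transmitter whose rank exceeds the number of its uncorrelated scatterers has exactly the same curve as two explicit other users. Their eigenvalue multiplicities are real in general, and we give an integer example. For a common known receive correlation and users outside an explicit algebraic exceptional set, we prove that this splitting is the only ambiguity beyond three elementary symmetries. This describes all MACs with that receive correlation and the same curve, including those with exceptional users. Under a condition on the ranks, the receive correlation need not be known.
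\end{abstract}

\section{Introduction}
The double-scattering model \cite{gesbert} describes a multiple-input multiple-output (MIMO) link in which the signal passes through a limited number of scatterers. Hoydis, Couillet and Debbah \cite{hcd,hcd2} studied a multiple access channel (MAC) in which every user has its own scatterers. They obtained a deterministic equivalent of the mutual information, i.e., of the sum-rate with Gaussian inputs and joint decoding. For a single link, convergence rates and fluctuations were later derived in \cite{zhangsong}. These works go from the channel statistics to the sum-rate. We go in the opposite direction and ask whether the sum-rate, as a function of the signal-to-noise ratio (SNR), tells us who is transmitting. The receiver can compute this function from the eigenvalues of its signal covariance matrix alone.

Recovering users from eigenvalues is a well-studied problem under rich scattering. Free deconvolution was applied to the estimation of user powers in \cite{ryan}. Consistent power estimators were derived in \cite{csbd} when the eigenvalue clusters of the sources are separated, and the joint estimation of population eigenvalues and their multiplicities was treated in \cite{ykn}. Identifiability of the compound Wishart and signal-plus-noise models was proved in \cite{hayase}, and numerical methods for blind free deconvolution over one-parameter families were proposed in \cite{ying}. Under rich scattering with a common receive correlation, however, only the pooled distribution of the transmit powers affects the eigenvalues. Nothing records which antennas belong to the same user.

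With double scattering, the antennas of one user are coupled through its scatterers, so the grouping does affect the eigenvalues. Each user contributes a limiting law of separable covariance type \cite{ch}, which depends on two unknown spectra, and only the mixture of these laws is visible. The components may overlap, and their number is unknown. Identifiability of finite mixtures amounts to linear independence of the components \cite{ys}. To our knowledge, linear relations between these laws have not been studied.

We show that such relations exist, and that for generic users they are all of one kind. First, a non-white transmitter whose rank exceeds the number of its uncorrelated scatterers can be split into two other users without changing the deterministic equivalent at any SNR (Theorem~\ref{th:split}). Second, let the receive correlation be common and known, and let all users be \emph{regular}. Regularity holds for almost all correlation eigenvalues, and always when the scatterers are uncorrelated. Then every MAC with the same receive correlation and the same curve arises by splitting, up to three elementary symmetries (Theorem~\ref{th:ident}). No bound on the number of users or eigenvalues and no separation of clusters is needed. Third, a condition on the ranks removes the need to know the receive correlation (Theorem~\ref{th:rx}). When both MACs contain irregular users, we prove a decoupling result (Theorem~\ref{th:dec}) but no classification.

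The proofs continue the fixed-point equations of each user to a Riemann surface and use the solutions that have no physical meaning. Algebraic curves are a familiar tool for random matrices \cite{rao}, and the non-physical sheets of additive free convolutions of atomic measures are described in \cite{watanabe}. We also borrow the study of linear relations between algebraic functions through monodromy representations, as in \cite{pm}, and a classical argument on pencils of minimal degree on curves in a quadric (see \cite{martens}). The arguments that we need are given in full in the appendix.

\section{System model}
A receiver with $N$ antennas and noise power $\rho>0$ listens to $K$ transmitters. Transmitter $k$ has $n_k$ antennas, input covariance $\Qm_k$, $N_k$ scatterers and channel matrix
\[
\Hm_k=\frac1{\sqrt{N_kn_k}}\Rm_k^{\frac12}\Wm_{1,k}\Sm_k^{\frac12}\Wm_{2,k}\Tm_k^{\frac12}.
\]
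The $\Wm_{i,k}$ are independent standard complex Gaussian matrices, and $\Rm_k,\Sm_k,\Tm_k$ are deterministic and positive semidefinite. The normalized mutual information is
\[
I_N(\rho)=\frac1N\log\det\Big(\Id_N+\frac1\rho\sum_k\Hm_k\Qm_k\Hm_k\htp\Big).
\]
We put $\Am_k=\frac N{N_k}\Sm_k$ and $\Bm_k=\frac N{n_k}\Tm_k^{1/2}\Qm_k\Tm_k^{1/2}$, and assume that $\Rm_k,\Am_k,\Bm_k$ are nonzero.

A \emph{spectrum} is a measure $\nu=\sum_{j=1}^d\omega_j\epsilon_{t_j}$ with $d\ge1$ distinct atoms $t_j>0$ and weights $\omega_j>0$, where $\epsilon_t$ is the unit mass at $t$. Its \emph{mass} is $r=\sum_j\omega_j$, and it is \emph{white} if $d=1$. The spectrum of a matrix gives weight $1/N$ to each nonzero eigenvalue, counted with multiplicity. We define
\[
\psi_\nu(x)=\sum_{j=1}^d\omega_j\frac{t_jx}{1+t_jx}
\]
and let $\chi_\nu:[0,r)\to[0,\infty)$ be its inverse on the positive axis. Subscripts on $\nu$ carry over to $\psi,\chi,d,r$.

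A \emph{user} is a pair of spectra $u=(\nu_1,\nu_2)$. Transmitter $k$ is the user $u_k$ formed by the spectra of $\Am_k$ and $\Bm_k$. For $y>0$, let $m_u(y)$ be the number $m$ determined by
\begin{equation}\label{eq:user}
\psi_1(x_1)=\psi_2(x_2)=m,\qquad x_1x_2=my,\qquad x_1,x_2>0.
\end{equation}
Since $\psi_i$ is concave on $[0,\infty)$, the function $\chi_1(m)\chi_2(m)/m$ increases from $0$ to $\infty$ with positive derivative. Hence $m_u$ is well defined, increasing and real-analytic on $[0,\infty)$, with $m_u(0)=0$ and $m_u'(0)>0$.

In this notation, \cite[Theorems 1 and 2]{hcd} (see also \cite{hcd2}) read as follows. The system
\begin{equation}\label{eq:fund}
y_k=\frac1N\tr\Rm_k\Big(\rho\Id_N+\sum_{i}\frac{m_i}{y_i}\Rm_i\Big)^{-1},\qquad m_k=m_{u_k}(y_k),
\end{equation}
has a unique positive solution. Let
\begin{equation}\label{eq:de}
\bar I_N(\rho)=\frac1N\log\det\Big(\Id_N+\frac1\rho\sum_k\frac{m_k}{y_k}\Rm_k\Big)+\sum_k\Big[\int_0^{y_k}m_{u_k}(t)\frac{dt}t-m_k\Big].
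\end{equation}
Then $I_N(\rho)-\bar I_N(\rho)\to0$ almost surely if $K$ is fixed, all dimensions grow with bounded ratios, and $\Rm_k$, $\Sm_k$, $\Tm_k\Qm_k$ have bounded norms. To pass from the variables $(g_k,\bar g_k,\delta_k)$ of \cite{hcd} to ours, set $y_k=\frac{N_k}N\delta_k$, $m_k=\frac{n_k}Ng_k\bar g_k$, $x_1=\bar g_ky_k$ and $x_2=\frac{n_k}Ng_k$, and use
\begin{equation}\label{eq:shannon}
\int_0^ym_u(t)\frac{dt}t=\sum_{i=1}^2\int\log(1+tx_i)\,d\nu_i(t)-m.
\end{equation}
Both sides of \eqref{eq:shannon} vanish at $y=0$ and have differential $m\,d\log y$.

Except in Theorem~\ref{th:split}, all users have the same receive correlation $\Rm_k=\Rm$, with spectrum $\nu_0$. Then all $y_k$ equal one number $y$. With $M(y)=\sum_km_{u_k}(y)$, equations \eqref{eq:fund} and \eqref{eq:de} become
\begin{equation}\label{eq:curve}
\frac1\rho=\frac{y\,\chi_0(M)}{M},\qquad
\bar I(\rho)=\int\log\big(1+t\chi_0(M)\big)d\nu_0(t)+\int_0^yM(t)\frac{dt}t-M.
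\end{equation}
The first equation is an analytic diffeomorphism between $\{y>0:M(y)<r_0\}$ and $\{\rho>0\}$. Differentiating the second gives
\begin{equation}\label{eq:slope}
-\rho\,\bar I'(\rho)=M.
\end{equation}
We call $\Ac=(\nu_0;u_1,\dots,u_K)$ a \emph{configuration} and the function $\bar I$ in \eqref{eq:curve} its \emph{curve}. Real weights are allowed. Rational weights with $r_0\le1$ correspond to actual matrices for suitable $N$.

Three elementary symmetries preserve the curve.
\begin{enumerate}
\item The two spectra of a user can be exchanged.
\item The atoms of $\nu_1$ can be multiplied, and those of $\nu_2$ divided, by the same positive number.
\item For $c>0$, let $c\cdot u$ be obtained from $u$ by multiplying all weights by $c$ and dividing the atoms of $\nu_2$ by $c$. Then $m_{c\cdot u}=c\,m_u$, so two users $c\cdot u$ and $c'\cdot u$ can be merged into $(c+c')\cdot u$.
\end{enumerate}
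We identify users that differ by the first two symmetries, and we call $u$ and $c\cdot u$ \emph{similar}. The \emph{population} of $\Ac$ is the formal sum $[\Ac]=\sum_k[u_k]$, with the rule $[c\cdot u]=c[u]$. It lies in a real vector space with one basis vector for each similarity class. Two configurations have the same population exactly when they have the same users after similar users have been merged.

\section{Main results}
Our first result exhibits a fourth, less obvious symmetry. A user is \emph{splittable} if one of its spectra is white and the other is not white and has larger mass. The main example is a transmitter whose matrix $\Bm_k$ has unequal nonzero eigenvalues and whose scatterers are uncorrelated and fewer than the rank of $\Bm_k$.

\begin{theorem}[Splitting]\label{th:split}
Let $u=\big(s\epsilon_1,\sum_{j=1}^d\omega_j\epsilon_{t_j}\big)$ be splittable, so that $d\ge2$ and $s<\sum_j\omega_j$. Let $w>0$ be the unique number for which $p_j=t_j/(t_j+w)$ satisfies $\sum_j\omega_jp_j=s$. Define
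\[
u^-=\Big(s\epsilon_1,\ \sum_j\omega_jp_j^2\,\epsilon_{t_j+w}\Big),\qquad
u^0=\Big(\sum_j\omega_jp_j(1-p_j)\,\epsilon_{1+t_j/w},\ \sum_j\omega_j(1-p_j)\,\epsilon_{t_j}\Big).
\]
Then no two of $u,u^-,u^0$ are similar, and
\begin{equation}\label{eq:split}
m_u=m_{u^-}+m_{u^0}.
\end{equation}
Consequently, in any double-scattering MAC, replacing $u$ by the users $u^-$ and $u^0$, both with the receive correlation of $u$, leaves the deterministic equivalent unchanged for all $\rho>0$. The new users are realized by matrices when their weights are multiples of $1/N$.
\end{theorem}

The next theorem shows that only closely related users can be confused. For a user $u$, consider the algebraic curve $\psi_1(x_1)=\psi_2(x_2)$ in $\hat\CC\times\hat\CC$, where $\hat\CC$ is the Riemann sphere. It is smooth at $P_0=(0,0)$. Let $C$ be the normalization of the component through $P_0$. It carries the meromorphic functions $m=\psi_1(x_1)$ and $y=x_1x_2/m$. The \emph{surface} of $u$ is the isomorphism class of the triple $(C,y,P_0)$. Similar users have the same surface.

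\begin{theorem}[Decoupling]\label{th:dec}
Let $u_1,\dots,u_n$ be arbitrary users with $\sum_kc_km_{u_k}=0$ for some real numbers $c_k$. Then the partial sum over the users with any given surface also vanishes. In particular, if two configurations have the same $\nu_0$ and their curves agree on an open interval, then the same surfaces occur in both.
\end{theorem}

To tell apart users with the same surface, we need a mild condition.

\begin{definition}
A user is \emph{regular} if $d_1$ and $d_2$ are coprime, or if the rational functions $\psi_1$ and $\psi_2$ have no common critical value.
\end{definition}

\begin{remark}\label{rem:generic}
Every user with a white spectrum is regular. For any fixed weights, the atoms of the irregular users lie in the zero set of a nonzero polynomial (see the appendix). Thus, whatever the dimensions and multiplicities, almost every choice of eigenvalues is regular.
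\end{remark}

We can now state the main result.

\begin{theorem}[Identification of the users]\label{th:ident}
Let $\Ac=(\nu_0;u_1,\dots,u_K)$ have only regular users, and let $\Bc$ be any configuration with the same $\nu_0$. Their curves agree on an open interval if and only if
\begin{equation}\label{eq:class}
[\Bc]=[\Ac]+\sum_{k:\ u_k\text{ splittable}}\lambda_k\big([u_k^-]+[u_k^0]-[u_k]\big)
\end{equation}
for some $\lambda_k\in[0,1]$. In that case $[\Bc]=[\Ac]$ if $\Ac$ has no splittable user, or if the users of $\Bc$ are also regular.
\end{theorem}

\begin{remark}
One has $m_u(y)=\int\frac{ty}{1+ty}\,d\mu_u(t)$, where $\mu_u$ is the limiting distribution of the nonzero eigenvalues of the separable covariance matrix $\frac1N\Am^{1/2}\Wm\Bm\Wm\htp\Am^{1/2}$, each with weight $1/N$ (see \cite{ch}). Thus Theorem~\ref{th:split} writes a generalized Mar\v{c}enko--Pastur law as a mixture of two other separable laws. Theorem~\ref{th:ident} implies that the laws of pairwise dissimilar regular users are linearly independent.
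\end{remark}

The receive correlation can often be recovered as well. Call a configuration \emph{non-resonant} if $r_0$ cannot be written as $\sum_k\sigma_k$, where each $\sigma_k$ is $0$ or one of the two masses of $u_k$. This holds, for example, when $\Rm$ is nonsingular and $N>\sum_k\max(N_k,n_k)$.

\begin{theorem}[Unknown receive correlation]\label{th:rx}
Consider two non-resonant configurations with arbitrary users, whose receive spectra $\nu_0$ and $\tilde\nu_0$ have equal mass. If their curves agree on an open interval, then $\tilde\nu_0$ is obtained from $\nu_0$ by multiplying all atoms by one constant.
\end{theorem}

This constant can be absorbed into the transmit powers, after which Theorems~\ref{th:dec} and~\ref{th:ident} apply. Identifiability also yields an estimator that uses a single channel realization.

\begin{cor}[Blind estimation]\label{cor:est}
Let the dimensions grow under the conditions stated after \eqref{eq:de}, with a fixed configuration $\Ac$ of regular users and with $\nu_0$ known. Let $\Theta\ni\Ac$ be a weakly closed set of configurations with this $\nu_0$, in which the numbers of users and atoms are bounded and all atoms and masses lie in a compact subset of $(0,\infty)$. Let $\hat\Ac_N$ minimize $\max_{1\le\rho\le2}|I_N(\rho)-\bar I_\Bc(\rho)|$ over $\Bc\in\Theta$. If $\Ac$ has no splittable user, or if all users occurring in $\Theta$ are regular, then almost surely every limit point of $\hat\Ac_N$ has population $[\Ac]$.
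\end{cor}

\subsection{The multi-keyhole channel}
When the scatterers are uncorrelated, no genericity assumption is needed. This case includes users with Rayleigh product channels of arbitrary sizes and powers.

\begin{cor}[Multi-keyhole MAC]\label{cor:key}
Consider two MACs with the same $N$ and the same common $\Rm$, in which all $\Sm_k$ are identity matrices and no two users of the same MAC are similar. If their curves agree on an open interval, then they have the same number of users. After renumbering, user $k$ has the same $N_k$ and the same nonzero eigenvalues of $\Bm_k$ in both. The only exception is that the two spectra of a user may be exchanged when both are white.
\end{cor}

\section{Numerical example}
Let $N=13$ and $\Rm=\Id_{13}$. Theorem~\ref{th:split} with $w=1$ gives the users below, where $t^{(n)}$ denotes an eigenvalue $t$ of multiplicity $n$. The last three columns solve \eqref{eq:user} at $y=3$.
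\[
\begin{array}{c|cc|cc|ccc}
 &N_k&n_k&\Am_k&\Bm_k&x_1&x_2&m\\ \hline
u&8&13&1^{(8)}&1^{(4)},\,2^{(9)}&35/13&1/2&35/78\\
u^-&8&5&1^{(8)}&2^{(1)},\,3^{(4)}&11/13&1&22/78\\
u^0&3&5&2^{(1)},\,3^{(2)}&1^{(2)},\,2^{(3)}&1&1/2&13/78
\end{array}
\]
One transmitter with thirteen antennas thus has the same curve as two transmitters with five antennas each. As a check, $y=3$ corresponds to $1/\rho=234/43$, and \eqref{eq:shannon} and \eqref{eq:curve} give for both systems
\[
13\,\bar I=13\log\tfrac{78}{43}+8\log\tfrac{24}{13}+4\log3+13\log2-\tfrac{35}3\approx14.385\text{ nats}.
\]
If all multiplicities and $N$ are multiplied by an integer that tends to infinity, $I_N(\rho)$ has the same almost sure limit in the two systems at every $\rho$.

\section{Conclusion}
For a common known receive correlation and regular users, the asymptotic sum-rate curve of a double-scattering MAC determines the two spectra of every user, up to three elementary symmetries and one splitting identity. The identity shows that one rank-deficient user can imitate two. We do not know whether further identities exist among irregular users. By Theorem~\ref{th:dec}, it would suffice to look for them on a single surface. User-dependent receive correlations and rates of estimation are also left open.

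\section{Appendix}
We write $\hat\RR=\RR\cup\{\infty\}$ and call $x_1,x_2$ the \emph{coordinates} of a user. Two meromorphic functions on a compact Riemann surface are \emph{equivalent} if one is a M\"obius transformation of the other. This is the case whenever they have two unramified fibers in common, since suitable M\"obius transforms of them then have the same divisor.

\begin{IEEEproof}[Proof of Theorem~\ref{th:split}]
Put
\[
h(z)=\sum_j\frac{\omega_jp_j}{z+t_j},\qquad y(z)=\frac1{z(z-w)h(z)}.
\]
As $z$ runs through $(w,\infty)$, $y(z)$ takes every positive value. Using $p_j(t_j+w)=t_j$ and $(1-p_j)t_j=wp_j$, we find
\begin{align*}
u:&\quad\psi_2\Big(\frac1z\Big)=\sum_j\omega_jp_j\frac{t_j+w}{z+t_j}=s-(z-w)h(z),\\
u^-:&\quad\psi_2\Big(\frac1{z-w}\Big)=\sum_j\omega_jp_j\frac{t_j}{z+t_j}=s-zh(z),\\
u^0:&\quad\psi_1\Big(\frac w{z-w}\Big)=\psi_2\Big(\frac1z\Big)=wh(z).
\end{align*}
If $\nu_1=s\epsilon_1$, then $x_1=m/(s-m)$, and \eqref{eq:user} reduces to
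\begin{equation}\label{eq:white}
m=\psi_2(x_2),\qquad s-m=x_2/y.
\end{equation}
The first two lines satisfy \eqref{eq:white}, and the third satisfies \eqref{eq:user}, all with $y=y(z)$. The three right-hand sides are therefore $m_u(y)$, $m_{u^-}(y)$ and $m_{u^0}(y)$, which proves \eqref{eq:split}. Users with the same $\Rm_k$ have the same $y_k$ and enter \eqref{eq:fund} and \eqref{eq:de} only through the sum of their functions $m_{u_k}$. So the replacement preserves the deterministic equivalent.

The user $u^0$ has no white spectrum. The white spectrum has the smaller mass in $u$ and the larger mass in $u^-$. Hence no two of the three are similar.
\end{IEEEproof}

We record three further facts for later use.
\begin{itemize}
\item[(S1)] The users $u,u^-,u^0$ have the same surface, namely the $z$-sphere with the function $y(z)$ and $P_0=\infty$.
\item[(S2)] The user $u^0$ is not regular. Its functions $\psi_1,\psi_2$ have the same degree $d\ge2$ and differ by a M\"obius change of variable.
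\item[(S3)] Every user $(s\epsilon_1,\sum_j\omega_j'\epsilon_{t_j'})$ with at least two atoms $t_j'$ and $s>\sum_j\omega_j'$ is of the form $u^-$. Indeed, solve $\sum_j\omega_j't_j'/(t_j'-w)=s$ for $w\in(0,\min_jt_j')$, and put $t_j=t_j'-w$ and $\omega_j=\omega_j'(t_j'/t_j)^2$.
\end{itemize}

We next describe the surface of a general user. The function $\psi_\nu$ has degree $d$ and $d$ simple negative poles. They cut $\hat\RR$ into $d$ open intervals, on each of which $\psi_\nu$ increases from $-\infty$ to $\infty$. Hence every point of $\hat\RR$ has $d$ distinct preimages, all in $\hat\RR$. We number the intervals cyclically by $\ZZ/d$, so that interval $0$ is the one containing $0$ and $\infty$.

It follows that $m:C\to\hat\CC$ is unramified over $\hat\RR$, and that the points over $\hat\RR$ have real coordinates, which distinguish them. These points form the fixed set of the complex conjugation $\iota$ of $C$, and we call them \emph{real}. Let $D$ be the degree of $m$ and $\Dc$ its set of poles. The real points outside $\Dc$ form $D$ open \emph{arcs}. Each is mapped bijectively onto $\RR$ by $m$, and we orient it by increasing $m$.

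An arc has \emph{labels} $(a,b)\in\ZZ/d_1\times\ZZ/d_2$, the numbers of the intervals traversed by $x_1$ and $x_2$. Distinct arcs have distinct pairs of labels, so $D\le d_1d_2$. The coordinate $x_i$ has degree $D/d_i$, and each value of the $i$th label occurs on $D/d_i$ arcs. Across a point of $\Dc$, the arc $(a,b)$ is followed by the arc $(a+1,b+1)$. The arc $(0,0)$ contains $P_0$ and is called \emph{principal}. Its $n$th successor $A_n$ has labels $(n,n)$.

\begin{lemma}\label{lem:div}
The function $y$ has degree $D+1$. Its zeros are simple and form the set $\Omega=\{P_0\}\cup\Dc$. Moreover, $y/m>0$ at $P_0$ and $0<my<\infty$ on $\Dc$. The poles of $y$ are the following:
\begin{itemize}
\item the points $P_1,P_2$ of the principal arc where $m=r_1$ and $m=r_2$, which merge into a double pole if $r_1=r_2$;
\item one point on each other arc $(a,b)$, at which $m=r_1$ if $a=0$, $m=r_2$ if $b=0$, and $m=0$ otherwise.
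\end{itemize}
\end{lemma}
\begin{IEEEproof}
On each arc whose $i$th label is $0$, the coordinate $x_i$ has a simple zero at $m=0$ and a simple pole at $m=r_i$. It has no other zeros or poles. It is negative on $\Dc$, and $x_i/m=1/\psi_i'(0)>0$ at $P_0$. All claims now follow from $y=x_1x_2/m$.
\end{IEEEproof}

Let $E\subset\CC\setminus\{0\}$ be a finite set, invariant under conjugation, that contains the finite critical values of $y$. The group $G=\pi_1(\CC\setminus E,0)$ acts transitively on $\Omega$ by lifting loops. An \emph{upper path} is a path in $\CC\setminus E$ from $0$ to a real point that lies in the open upper half-plane except for its endpoints. For such a path $\gamma$, let $\tau_\gamma\in G$ be the loop that follows $\gamma$ and returns along its mirror image.

\begin{lemma}\label{lem:mono}
The permutations of $\Omega$ other than the identity that are induced by the loops $\tau_\gamma$ are exactly the transpositions $(P_0\ Q)$ with $Q\in\Dc$. In particular, $G$ acts as the full symmetric group of $\Omega$.
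\end{lemma}
\begin{IEEEproof}
If $m\in\hat\RR$, then $y\in\hat\RR$. So $\im m$ keeps its sign along the interior of any lift of an upper path $\gamma$. By Lemma~\ref{lem:div}, this sign is positive for the lift from $P_0$ and negative for the lifts from $\Dc$. The endpoints of the lifts form an $\iota$-invariant fiber of $y$, in which only the endpoint of the lift from $P_0$ can have $\im m>0$. Thus either all endpoints are real, or exactly two are non-real. In the second case they are conjugate and belong to the lifts from $P_0$ and from some $Q\in\Dc$. Since $\iota$ fixes $\Omega$ pointwise, the lifts of the mirror path are the $\iota$-images of the lifts of $\gamma$. Hence $\tau_\gamma$ acts as the identity in the first case and as $(P_0\ Q)$ in the second.

Let $\Omega'$ consist of $P_0$ and all $Q$ that occur in this way. It is invariant under every $\tau_\gamma$. Let $\eta$ be an upper path that ends at $0$. By the sign of $\im m$ near the end of its lifts, $\eta$ fixes $P_0$. The path $\eta$ followed by $\gamma$ is homotopic to an upper path, whose point $Q$ is the one that $\eta$ carries to the point $Q$ of $\gamma$. So $\Omega'$ is invariant under $\eta$. The mirror image of $\eta$ acts on $\Omega$ in the same way as $\eta$.

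These loops generate $G$. Indeed, any loop can be deformed so that it meets $\RR$ finitely often. Joining each meeting point to $0$ by an upper path and by its mirror image expresses the loop as a product of loops $\eta$, their mirror images, and loops $\tau_\gamma^{\pm1}$. By transitivity, $\Omega'=\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dec}]
Choose one set $E$ for all the users. The group $G$ acts by analytic continuation on the span of all branches at $y=0$ of the algebraic functions $m_{u_k}$. This space is finite-dimensional, and the action factors through a finite group. The branches of $m_{u_k}$ span a quotient of the permutation representation $\CC^{\Omega_k}=\CC\oplus V_k$. By Lemma~\ref{lem:mono}, $V_k$ is irreducible and nontrivial, of dimension $D_k$. Hence $m_{u_k}=f_k+v_k$, where the average $f_k$ of the branches is a rational function of $y$, and $v_k$ lies in the isotypic component of $V_k$.

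We claim that $V_k\cong V_l$ if and only if $u_k$ and $u_l$ have the same surface. By covering theory, having the same surface means that the stabilizers $G_k,G_l\subset G$ of the points $P_0$ are equal, which implies $V_k\cong V_l$. Conversely, $V_k$ determines $D_k$ and the kernel $Z_k$ of the action on $\Omega_k$. If $D_k=1$, then $G_k=Z_k$. If $D_k\ge2$, then $P_0$ is the only point moved by all the transpositions in Lemma~\ref{lem:mono}. So $G_k$ consists of those $g$ for which conjugation by $g$ preserves the set of images of the $\tau_\gamma$ in $G/Z_k$. The loops $\tau_\gamma$ are the same for all users. In both cases $V_k$ therefore determines $G_k$, which proves the claim.

Projecting the relation onto an isotypic component now shows that the partial sum $f$ over the users with one surface is a rational function of $y$. By Lemma~\ref{lem:div}, all branches of all $m_{u_k}$ are finite at every $y\ne0$, including $y=\infty$. Also $f(0)=0$. Thus $f$ has no poles and vanishes identically.

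Finally, suppose that two curves with the same $\nu_0$ agree on an interval. By \eqref{eq:slope} and \eqref{eq:curve}, the values of $M$ and of $y$ agree there. By analyticity, the two functions $M(y)$ coincide. The partial sum over any surface that occurs is positive for $y>0$, so the same surfaces occur in both configurations.
\end{IEEEproof}

We now study users on one fixed surface $(C,y,P_0)$. They have the same conjugation $\iota$, which is determined by $y\circ\iota=\bar y$ and $\iota(P_0)=P_0$. They have the same set $\Dc=y^{-1}(0)\setminus\{P_0\}$, and hence the same arcs. They orient the arcs in the same way, because $my>0$ on $\Dc$. Thus the arcs $A_n$ and the set $\{P_1,P_2\}$ are common to all of them, although the labels need not be.

A \emph{relation} is a formal sum $\sum_kc_k[u_k]$ of pairwise dissimilar users on this surface such that $\sum_kc_km_{u_k}=0$. This identity then holds on all of $C$. A user \emph{takes part} in the relation if its coefficient is nonzero.

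\begin{lemma}\label{lem:count}
If a user with a spectrum of $d$ atoms takes part in a relation, then so does another user with a spectrum of $d$ atoms.
\end{lemma}
\begin{IEEEproof}
Add the values of $m_{u_k}$ at the poles of $y$ on $A_n$, counted with multiplicity. By Lemma~\ref{lem:div}, the result is $r_{k,1}{\bf 1}_{d_{k,1}\mid n}+r_{k,2}{\bf 1}_{d_{k,2}\mid n}$. The functions $n\mapsto{\bf 1}_{d\mid n}$ on the positive integers are linearly independent. Hence, for every $d$,
\[
\sum_kc_k\sum_{i:\ d_{k,i}=d}r_{k,i}=0.
\]
Since masses are positive, this sum cannot have exactly one contributing user.
\end{IEEEproof}

\begin{lemma}\label{lem:share}
If two users on the same surface have equivalent coordinates of degree at least $2$, then they are similar.
\end{lemma}
\begin{IEEEproof}
Let the coordinates be $x_1$ and $\tilde x_1$, where tildes refer to the second user. A \emph{row} is the set of all arcs with a given image under $x_1$, or equivalently under $\tilde x_1$. Each row has at least two arcs. Since $m$ and $\tilde m$ are both functions of $x_1$, the function $\tilde m$ is one and the same increasing function of $m$ on all arcs of a row. We show that this function vanishes at $0$.

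For the row of the principal arc, this follows by evaluation at $P_0$. In any other row, both first labels are nonzero, at most one arc has $b=0$, and at most one has $\tilde b=0$. If some arc has $b\ne0$ and $\tilde b\ne0$, then $m=\tilde m=0$ at its pole of $y$, by Lemma~\ref{lem:div}. Otherwise the row has exactly two arcs, and $(m,\tilde m)$ takes the values $(r_2,0)$ and $(0,\tilde r_2)$ at their poles of $y$. This contradicts monotonicity.

So $m$ and $\tilde m$ have the same zeros and poles, all simple, and $\tilde m=cm$ with $c>0$. The row of the principal arc contains a second arc. On it, both $x_1$ and $\tilde x_1$ have their pole at the unique pole of $y$. Both also vanish at $P_0$, so $\tilde x_1=\lambda x_1$ with $\lambda>0$. Then $\tilde x_2=\tilde my/\tilde x_1=(c/\lambda)x_2$. These identities say that $\tilde u=c\cdot u$.
\end{IEEEproof}

We will use the following observation twice.
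\begin{itemize}
\item[(C)] Suppose that every arc is one of the $A_n$. Then any two coordinates whose spectra have the same number $d\ge2$ of atoms are equivalent.
\end{itemize}
Indeed, for each residue class modulo $d$, the final points of the arcs $A_n$ with $n$ in that class form an unramified fiber of both coordinates.

\begin{lemma}\label{lem:reg}
A regular user with no white spectrum takes part in no relation.
\end{lemma}
\begin{IEEEproof}
Let $d_1\ge d_2\ge2$, and suppose that the user takes part. By Lemma~\ref{lem:count}, a dissimilar user on the same surface has a coordinate $\tilde x$ whose spectrum has $d_1$ atoms. We show that $D=d_1d_2$, so that $x_1$ and $x_2$ have degree at least $2$, and that $\tilde x$ is equivalent to one of them. This contradicts Lemma~\ref{lem:share}.

If $d_1$ and $d_2$ are coprime, the arcs $A_n$ exhaust all $d_1d_2$ pairs of labels, and (C) applies.

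Otherwise $\psi_1$ and $\psi_2$ have no common critical value. The curve $\psi_1(x_1)=\psi_2(x_2)$, of bidegree $(d_1,d_2)$, is then smooth. Every curve of positive bidegree is connected, so this curve equals $C$. Thus $D=d_1d_2$, the functions $x_1$ and $\tilde x$ have degree $d_2$, and $x_2$ has degree $d_1$.

Suppose that $d_1=d_2=2$. The four arcs form two circles, $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$. The label of $\tilde x$ alternates along each circle, so it pairs each arc of the first circle with an arc of the second. There are only two such pairings, those of $x_1$ and of $x_2$. Hence $\tilde x$ shares its two fibers in $\Dc$ with $x_1$ or with $x_2$.

Suppose finally that $d_1\ge3$. Let $F=\tilde x^{-1}(t)$, $t\in\CC$, be an unramified fiber, and assume that it is a fiber of neither $x_1$ nor $x_2$. Fix $Q\in F$. Among the other $d_2-1$ points of $F$, at most $d_2-2$ have the same $x_1$ as $Q$, and at most $d_1-2$ have the same $x_2$. Moreover, $d_2-1\le(d_1-2)+(d_2-2)$. We can therefore cover $F\setminus\{Q\}$ by $d_1-2$ lines $x_1=\text{const}$ and $d_2-2$ lines $x_2=\text{const}$, none of which passes through $Q$. By adjunction, these lines cut out the divisor of a holomorphic differential $\alpha$ on $C$. Then $\alpha/(\tilde x-t)$ has a simple pole at $Q$ and no other pole, contrary to the residue theorem. So every such $F$ is a fiber of $x_1$ or $x_2$, and $\tilde x$ shares infinitely many fibers with one of them.
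\end{IEEEproof}

\begin{lemma}\label{lem:white}
Suppose that some user on the surface has a white spectrum. Then either there is no nonzero relation, or there is a splittable user $u$ on the surface and every relation is a multiple of $[u^-]+[u^0]-[u]$.
\end{lemma}
\begin{IEEEproof}
For the given user let $d_1=1$. The arcs $A_n$ exhaust all labels, so $D=d_2$ and (C) applies. The coordinate $x_2$ has degree one, so $C$ is a sphere. By (C) and Lemmas~\ref{lem:count} and~\ref{lem:share}, no user that takes part in a relation has a spectrum with $1<d<D$ atoms.

For $j=1,2$, let $\xi_j$ be a function of degree one with its zero at $P_0$ and its pole at $P_j$. A coordinate whose spectrum has $D$ atoms has degree one, so it is a multiple of $\xi_1$ or $\xi_2$. If both spectra of a user have $D$ atoms, its coordinates are multiples of $\xi_1$ and $\xi_2$, and $m=x_1x_2/y$. Such users form at most one similarity class. This settles the case $D=1$, in which no nonzero relation exists.

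Let $D\ge2$. Since $D\le d_1d_2$, no user has two white spectra. The remaining candidates have $\nu_1=s\epsilon_1$ and $x_2$ a multiple of some $\xi_j$. By \eqref{eq:white}, $s=(x_2/y)(P_0)$ and $m=s-x_2/y$. So there is at most one similarity class of such users for each of the points $P_1,P_2$.

If $P_1=P_2$, there is only one class with a white spectrum. By Lemma~\ref{lem:count} it does not take part, and the one remaining class cannot form a nonzero relation alone.

If $P_1\ne P_2$, the two masses of the given user differ. By (S3), it equals $u$ or $u^-$ for a splittable $u$. By (S1), the three possible classes are those of $u$, $u^-$ and $u^0$. Add to any relation the multiple of $[u^-]+[u^0]-[u]$ that removes $[u]$. By Lemma~\ref{lem:count}, the coefficient of $[u^-]$ is then zero, and hence so is that of $[u^0]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ident}]
If \eqref{eq:class} holds, the two functions $M$ agree by \eqref{eq:split}, and so do the curves.

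Conversely, let the curves agree on an interval. As in the proof of Theorem~\ref{th:dec}, the two functions $M$ coincide. By that theorem, the part $\Delta$ of $[\Bc]-[\Ac]$ on any one surface is a relation.

Suppose that no user of $\Ac$ on this surface has a white spectrum. By Lemma~\ref{lem:reg}, none of the users of $\Ac$ takes part in $\Delta$. All coefficients of $\Delta$ are then nonnegative. Since $m_u(y)>0$ for $y>0$, we get $\Delta=0$.

Otherwise Lemma~\ref{lem:white} applies, and $\Delta$ is zero or equal to $\lambda([u^-]+[u^0]-[u])$ for a splittable $u$. By (S2), $[u^0]$ does not occur in $[\Ac]$, so $\lambda$ is its coefficient in $[\Bc]$. Thus $\lambda\ge0$, and $\lambda=0$ if the users of $\Bc$ are regular. Let $c$ be the coefficient of $[u]$ in $[\Ac]$. Its coefficient in $[\Bc]$ is $c-\lambda$, so $\lambda\le c$. If $c>0$, put $\lambda_k=\lambda/c$ for all $u_k$ similar to $u$. By Lemma~\ref{lem:white}, the corresponding terms in \eqref{eq:class} add up to $\Delta$. Summing over the surfaces proves \eqref{eq:class} and the last assertion.
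\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rx}]
Let $y(M)$ and $\tilde y(M)$ be the inverses of the two functions $M(y)$. By \eqref{eq:curve}, \eqref{eq:slope} and analyticity,
\begin{equation}\label{eq:ratio}
\chi_0(M)/\tilde\chi_0(M)=\tilde y(M)/y(M)
\end{equation}
near $M=0$. Regard $\chi_0$, $\tilde\chi_0$ and the coordinates of all users of both configurations as germs at $M=0$. They are algebraic over $\CC(M)$, so they generate the function field of a compact Riemann surface $X$, on which \eqref{eq:ratio} holds. This surface maps onto the surface of each user. It also maps onto the surface $C_0$ of the pair $(\nu_0,\tilde\nu_0)$, whose coordinates are $\chi_0$ and $\tilde\chi_0$ and whose function $m$ is $M$.

Apply Lemma~\ref{lem:div} at a point of $X$. If $y=0$ there, then for each $k$ either $m_{u_k}=0$ or $m_{u_k}y>0$, so $M\in\{0,\infty\}$. If $y=\infty$, then each $m_{u_k}$ is $0$ or a mass of $u_k$, so $M\ne r_0$ by non-resonance. The same holds for $\tilde y$. By \eqref{eq:ratio}, $\chi_0/\tilde\chi_0$ is therefore finite and nonzero wherever $M=r_0$.

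On an arc of $C_0$ with exactly one label equal to $0$, this ratio would have a zero or a pole at $M=r_0$. So there is no such arc. The only zeros and poles of $\chi_0$ and $\tilde\chi_0$ on $C_0$ then lie on the principal arc, where they cancel. Hence $\chi_0=\lambda\tilde\chi_0$ for a constant $\lambda>0$. This gives $\tilde\psi_0(x)=\psi_0(\lambda x)$, and the claim follows by comparing partial fractions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark~\ref{rem:generic}]
The first assertion holds because $1$ is coprime to every integer. Let $d_1,d_2\ge2$. The critical values of $\psi_i$ are finite and non-real. They are the roots of a discriminant, which is a polynomial of degree $2d_i-2$ with coefficients polynomial in the atoms. It suffices to show that the resultant of the two discriminants is not identically zero.

Fix $\nu_1$, and give $\nu_2$ the atoms $t_j=1+j\varepsilon$. With $1/x=-1+\varepsilon\zeta$ we have $\varepsilon\psi_2(x)=\sum_j\omega_jt_j/(\zeta+j)$. As $\varepsilon\to0$, this tends to $\sum_j\omega_j/(\zeta+j)$, which has the same degree and only non-real, hence nonzero, critical values. All critical values of $\psi_2$ therefore tend to infinity, and for small $\varepsilon>0$ they avoid those of $\psi_1$.
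\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:est}]
The set $\Theta$ is compact. The functions $\psi_\nu$ depend continuously on $\nu$, and $m_u(y)$ and $y(\rho)$ solve strictly monotone equations. By \eqref{eq:shannon} and \eqref{eq:curve}, $\bar I_\Bc(\rho)$ is thus continuous in $\Bc$ for each $\rho$.

Monotone functions that converge at all rational points of $[1,2]$ to a continuous function converge uniformly there. Hence $\Bc\mapsto\bar I_\Bc$ is continuous in the uniform norm on $[1,2]$, so a minimizer exists. For the same reason, $I_N\to\bar I_\Ac$ uniformly on $[1,2]$ almost surely. Minimality gives
\[
\|\bar I_{\hat\Ac_N}-\bar I_\Ac\|_\infty\le2\|I_N-\bar I_\Ac\|_\infty\to0.
\]
Every limit point therefore has the same curve as $\Ac$ on $[1,2]$, and Theorem~\ref{th:ident} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:key}]
All users are regular, so the populations agree by Theorem~\ref{th:ident}. Since no two users of one MAC are similar, the users match one by one, up to the first two symmetries. If the spectra of a user are not exchanged, the mass of the scatterer spectrum gives $N_k$. Its atom is then $N/N_k$, which fixes the scale and hence the spectrum of $\Bm_k$. An exchange is possible only if both spectra are white.
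\end{IEEEproof}

\begin{thebibliography}{15}
\bibitem{gesbert} D.~Gesbert, H.~B\"olcskei, D.~A. Gore, and A.~J. Paulraj, ``Outdoor MIMO wireless channels: Models and performance prediction,'' \emph{IEEE Trans. Commun.}, vol.~50, no.~12, 2002.
\bibitem{hcd} J.~Hoydis, R.~Couillet, and M.~Debbah, ``Asymptotic analysis of double-scattering channels,'' arXiv:1105.1943, 2011.
\bibitem{hcd2} J.~Hoydis, R.~Couillet, and M.~Debbah, ``Iterative deterministic equivalents for the performance analysis of communication systems,'' arXiv:1112.4167, 2011.
\bibitem{zhangsong} X.~Zhang and S.~Song, ``Asymptotic mutual information analysis for double-scattering MIMO channels: A new approach by Gaussian tools,'' arXiv:2207.12709, 2022.
\bibitem{ryan} \O.~Ryan and M.~Debbah, ``Free deconvolution for signal processing applications,'' arXiv:cs/0701025, 2007.
\bibitem{csbd} R.~Couillet, J.~W. Silverstein, Z.~Bai, and M.~Debbah, ``Eigen-inference for energy estimation of multiple sources,'' arXiv:1001.3934, 2010.
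\bibitem{ykn} J.~Yao, A.~Kammoun, and J.~Najim, ``Estimation of the covariance matrix of large dimensional data,'' arXiv:1201.4672, 2012.
\bibitem{hayase} T.~Hayase, ``Identifiability of parametric random matrix models,'' arXiv:1812.10678, 2018.
\bibitem{ying} L.~Ying, ``Blind free deconvolution over one-parameter sparse families via eigenmatrix,'' arXiv:2501.10660, 2025.
\bibitem{ch} R.~Couillet and W.~Hachem, ``Analysis of the limiting spectral measure of large random matrices of the separable covariance type,'' arXiv:1310.8094, 2013.
\bibitem{ys} S.~J. Yakowitz and J.~D. Spragins, ``On the identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
\bibitem{rao} N.~R. Rao and A.~Edelman, ``The polynomial method for random matrices,'' \emph{Found. Comput. Math.}, vol.~8, 2008.
\bibitem{watanabe} Y.~Watanabe, ``Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points,'' arXiv:2611.29381, 2026.
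\bibitem{pm} F.~Pakovich and M.~Muzychuk, ``Solution of the polynomial moment problem,'' \emph{Proc. London Math. Soc.}, vol.~99, 2009.
\bibitem{martens} G.~Martens, ``The gonality of curves on a Hirzebruch surface,'' \emph{Arch. Math.}, vol.~67, 1996.
\end{thebibliography}
\end{document}
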